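# Recovering Causal Effects from Selection Bias: A Counterexample and a Corrected Completeness Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect is recoverable if the causal diagram and a selection-biased distribution determine it. The main theorem of Correa, Tian, and Bareinboim (2019) asserts that the algorithm RC finds every recoverable effect. In this paper, we show that this theorem is false, so it has no proof at its stated strength. RC fails on a diagram with four observed variables in which an adjustment formula recovers the effect. We then give a short proof of a corrected theorem. RC is complete under a graphical condition on the ancestors of the selection variable, and neither half of this condition can be dropped. For an arbitrary diagram, RC succeeds exactly when the effect stays recoverable after the selection variable is confounded with all of its ancestors. The proof uses two elementary lemmas and no earlier completeness result.

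## Introduction

Conclusions about interventions are often drawn from data with two defects. Unmeasured factors may influence both treatment and outcome, which is *confounding*. Units may also enter the sample according to their characteristics, which is *selection bias*. An algorithm that corrects for these defects is *complete* if its failure shows that no correction exists.

For confounding alone, the algorithm of (Tian 2002) is complete (Shpitser and Pearl 2006; Huang and Valtorta 2008). Selection is modeled by an indicator $S$, with data drawn from $P(\mathbf v\mid S{=}1)$ (Bareinboim, Tian, and Pearl 2014). For both biases together, (Bareinboim and Tian 2015) gave the sound algorithm RC and settled the case without latent confounders. (Correa, Tian, and Bareinboim 2019), henceforth CTB, stated that RC is complete for all diagrams. Later work quotes this as established (Abouei et al. 2024), and we know of no earlier correction.

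Our contributions are the following:

- We disprove CTB's completeness theorem and locate the faulty step.
- We prove a necessary condition for recoverability. It contains both results on which CTB's argument rests: their path condition and the hedge criterion for non-identifiability.
- We deduce that RC is complete for the diagrams we call *anchored*, and we determine exactly what RC decides on every diagram.

CTB's argument uses a four-case construction, four auxiliary lemmas, and the completeness theorem for identification. Here two lemmas replace all of these. The only result we import for our theorems is the soundness of RC. Proofs omitted from the main text are given in full in the appendices.

## Causal Models, C-Components, and Recoverability

A causal diagram $\mathcal G$ is an acyclic graph with directed and bidirected edges. Its vertices are the observed variables $\mathbf V$, which have finite domains, and a binary variable $S$ with no children.

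In a model *compatible* with $\mathcal G$, each vertex $V$ is a function $f_V$ of its parents and of exogenous inputs $U_V$. A function may ignore some of its arguments. The exogenous variables are independent, and two vertices share one only if a bidirected edge joins them. Hence disjoint vertex sets with no bidirected edge between them have independent inputs. We write $P_{\mathbf x}(\mathbf y)$ for the distribution of $\mathbf Y$ when the equations of $\mathbf X$ are replaced by the constants $\mathbf x$.

The subgraph induced by $\mathbf C$ is $\mathcal G_{\mathbf C}$, and the set of ancestors $An(\mathbf C)$ includes $\mathbf C$. A nonempty set $\mathbf C$ is *c-connected* if the bidirected edges of $\mathcal G_{\mathbf C}$ connect it. The maximal c-connected sets of a graph are its *c-components*.

**Definition 1** (Recoverability (Bareinboim and Tian 2015)). *The effect $P_{\mathbf x}(\mathbf y)$ is recoverable in $\mathcal G$ if any two compatible models with the same strictly positive $P(\mathbf v\mid S{=}1)$ have the same $P_{\mathbf x}(\mathbf y)$.*

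As in CTB, the domains are not prescribed. Throughout, $\mathbf X,\mathbf Y\subseteq\mathbf V$ are disjoint and

$$\mathbf D=An(\mathbf Y)_{\mathcal G_{\mathbf V\setminus\mathbf X}}.$$

RC is run on each c-component $\mathbf E$ of $\mathcal G_{\mathbf D}$. Its success depends only on the diagram, so Alg. 1 omits the formulas it computes. The line numbers are those of CTB.

**Algorithm 1.** The graphical steps of RC and of its subroutine IDENTIFY (Tian 2002).

> **RC**$(\mathbf E,\mathbf H)$, first called with $\mathbf H=\mathbf V\cup\{S\}$
>
> 1. Replace $\mathbf H$ by $An(\mathbf E\cup\{S\})_{\mathcal G_{\mathbf H}}$.
> 2. Let $\mathbf C$ be the union of the c-components of $\mathcal G_{\mathbf H}$ that contain no ancestor of $S$.
> 3. If $\mathbf C=\emptyset$, FAIL.
> 4. If $\mathbf E$ lies in one of these components, say $\mathbf F$, return IDENTIFY$(\mathbf E,\mathbf F)$.
> 5. Return RC$(\mathbf E,\mathbf H\setminus\mathbf C)$.
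>
> **IDENTIFY**$(\mathbf E,\mathbf F)$
>
> Let $\mathbf F'=An(\mathbf E)_{\mathcal G_{\mathbf F}}$. If $\mathbf F'=\mathbf E$, succeed. Otherwise, if $\mathbf F'=\mathbf F$, FAIL. Otherwise, repeat with $\mathbf F$ replaced by the c-component of $\mathcal G_{\mathbf F'}$ that contains $\mathbf E$.

The set $\mathbf H$ always contains $\mathbf E\cup An(S)$. We say that *RC succeeds* if it succeeds on every c-component of $\mathcal G_{\mathbf D}$. Soundness means that if RC succeeds, then $P_{\mathbf x}(\mathbf y)$ is recoverable (Bareinboim and Tian 2015).

## Recoverable Effects Missed by RC

In this section, we examine the following statement.

**Claim** (CTB, Thm. 2). *For every diagram, $P_{\mathbf x}(\mathbf y)$ is recoverable if and only if RC succeeds.*

Consider these two diagrams.

| | Directed edges | Bidirected edges |
|---|---|---|
| $\mathcal G_1$ | $Z\to X\to Y$, $\ W\to S$ | $Y\leftrightarrow Z\leftrightarrow W$, $\ X\leftrightarrow S$ |
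| $\mathcal G_2$ | $Z\to X\to Y$, $\ W_1\to B\to S$, $\ W_2\to S$ | $Y\leftrightarrow Z\leftrightarrow W_1\leftrightarrow W_2\leftrightarrow X$ |

**Theorem 1.** *In both $\mathcal G_1$ and $\mathcal G_2$, the effect $P_x(y)$ is recoverable and RC fails. In $\mathcal G_1$, for every $w$,*

$$P_x(y)=\sum_z P(y\mid x,z,w,S{=}1)\,P(z\mid w,S{=}1).\tag{1}$$

*Proof.* In both diagrams $\mathbf D=\{Y\}$. Every vertex is an ancestor of $Y$ or $S$, so line 1 removes nothing. The c-components of $\mathcal G_1$ are $\{Y,Z,W\}$ and $\{X,S\}$. Those of $\mathcal G_2$ are $\{Y,Z,W_1,W_2,X\}$, $\{B\}$, and $\{S\}$. Each meets $An(S)$, so RC fails at line 3.

For recoverability, put $Y_x=f_Y(x,U_Y)$. This variable has distribution $P_x(y)$ and equals $Y$ whenever $X=x$.

*The diagram $\mathcal G_1$.* The triple $(Y_x,Z,W)$ is a function of $(U_Y,U_Z,U_W)$, so it is independent of $(U_X,U_S)$. Given $Z=z$ and $W=w$, the event $\{X=x,S=1\}$ depends only on $(U_X,U_S)$. Given $W=w$, the event $\{S=1\}$ depends only on $U_S$. Therefore

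$$P(y\mid x,z,w,S{=}1)=P(Y_x{=}y\mid z,w),\qquad P(z\mid w,S{=}1)=P(z\mid w).$$

The right side of (1) is thus $P(Y_x{=}y\mid w)$. This equals $P_x(y)$ because $U_Y$ and $U_W$ are independent.

*The diagram $\mathcal G_2$.* Let $M_1,M_2$ have the same positive biased distribution. Fix $b$ and write $\mathbf t=(z,x,y,w_1,w_2)$. In $M_k$,

$$P^k(\mathbf t,b\mid S{=}1)=P^k(\mathbf t)\,a_k(w_1)\,c_k(w_2),$$

where $a_k(w_1)=P^k(b\mid w_1)$ and $c_k(w_2)=P^k(S{=}1\mid b,w_2)/P^k(S{=}1)$ are positive. It follows that

$$P^1(\mathbf t)\,\frac{a_1(w_1)}{a_2(w_1)}=P^2(\mathbf t)\,\frac{c_2(w_2)}{c_1(w_2)}.\tag{2}$$

Normalize this function to a distribution $P^*(\mathbf t)$.

By the left side of (2), $P^*$ arises from $M_1$ by reweighting the exogenous distribution by a function of $U_{W_1}$. This preserves the law of $U_Y$, which is independent of $U_{W_1}$. It also preserves the independence of $U_X$ from $(U_Y,U_Z,U_{W_1})$.

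By the right side, $P^*$ arises from $M_2$ by reweighting by a function of $U_{W_2}$. This preserves the law of $(U_Y,U_Z)$ and its independence from $(U_X,U_{W_2})$.

In each reweighted model, then, $Y_x$ has its original law and is independent of $X$ given $Z$. Hence

$$P^1_x(y)=\sum_zP^*(y\mid x,z)P^*(z)=P^2_x(y).\qquad\square$$

The error lies in CTB's Appendix B. That argument seeks to turn every failure at line 3 into an open path between $S$ and $\mathbf Y$ in the *proper backdoor graph*. This graph is obtained by deleting the first edge of each directed path from $\mathbf X$ to $\mathbf Y$ that does not return to $\mathbf X$. In $\mathcal G_1$ the argument produces

$$S\leftarrow W\leftrightarrow Z\to X\to Y,$$

whose last edge has been deleted. The two paths that remain have colliders at $Z$ and at $X$, respectively.

Averaging (1) over $P(w\mid S{=}1)$ gives an instance of the generalized adjustment of (Correa, Tian, and Bareinboim 2018), with covariates $\{Z,W\}$ and no external data. Adding that criterion to RC would still not make it complete. In $\mathcal G_2$, no covariate set blocks both $X\leftarrow Z\leftrightarrow Y$ and the bidirected path from $X$ to $Y$ once $S$ is given. The same diagram shows that forbidding bidirected edges at $S$ does not rescue the Claim. Our argument for $\mathcal G_2$ passes through a quantity built from both models; (Kivva, Novik, and Kiyavash 2026) use a similar device for identification from several marginals.

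## What a Failure of RC Implies

We first give a necessary condition for recoverability, valid in every diagram, and then derive the corrected completeness theorem from it.

**Theorem 2.** *The effect $P_{\mathbf x}(\mathbf y)$ is not recoverable if either of the following holds:*

*(a) $\mathbf D\cap An(S)\neq\emptyset$.*

*(b) There are a c-component $\mathbf E$ of $\mathcal G_{\mathbf D}$, a vertex $W\in An(S)$, and a c-connected set $\mathbf F\supsetneq\mathbf E$ such that every vertex of $\mathbf F\setminus(\mathbf E\cup\{W\})$ has a child in $\mathbf F$.*

When $W\notin\mathbf F$, condition (b) describes a hedge (Shpitser and Pearl 2006). The theorem lets a hedge have one extra root, provided that root is an ancestor of $S$. Two extra roots cannot be allowed, as $\{Y,Z,W_1,W_2,X\}$ in $\mathcal G_2$ shows.

Thm. 2 also implies CTB's Thm. 1, which says that an open path between $\mathbf Y$ and $S$ in the proper backdoor graph prevents recovery. Such a path consists of two directed paths, possibly trivial, one into $\mathbf Y$ and one into $S$. They start at a common vertex or at the two ends of a bidirected edge. The first avoids $\mathbf X$, since the edge leaving its last $\mathbf X$-vertex would have been deleted. So it starts in some c-component $\mathbf E$ of $\mathcal G_{\mathbf D}$. If the second starts at $W$, then either (a) holds or (b) holds with $\mathbf F=\mathbf E\cup\{W\}$.

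**Definition 2** (Anchored Diagram). *A vertex of $An(S)$ is exposed if a bidirected edge joins it to a vertex outside $An(S)$. A diagram is anchored if all exposed vertices lie in a set $\mathbf K\subseteq An(S)$ such that (i) $\mathbf K$ is c-connected, and (ii) exactly one vertex of $\mathbf K$ has no child in $\mathbf K$.*

Every diagram with at most one exposed vertex is anchored, with $\mathbf K$ a singleton. So is every diagram in which $An(S)$ is c-connected, with $\mathbf K=An(S)$.

**Theorem 3.** *In an anchored diagram, $P_{\mathbf x}(\mathbf y)$ is recoverable if and only if RC succeeds.*

Neither requirement on $\mathbf K$ can be dropped. In $\mathcal G_1$, the exposed set $\{W,S\}$ satisfies (ii) only. In $\mathcal G_2$, the exposed set $\{W_1,W_2\}$ satisfies (i) only.

**Corollary 1.** *Let $\mathcal G$ be any diagram, and form $\mathcal G^+$ by joining $S$ to each of its other ancestors with a bidirected edge. Then RC succeeds in $\mathcal G$ if and only if $P_{\mathbf x}(\mathbf y)$ is recoverable in $\mathcal G^+$.*

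In other words, RC finds exactly the effects that can be recovered without assuming that selection is unconfounded with its causes.

## Conclusions

RC is not complete for recoverability from biased data (Thm. 1). A single necessary condition (Thm. 2) shows that it is complete for anchored diagrams (Thm. 3) and gives the meaning of its output on all diagrams (Cor. 1). We have not characterized recoverability in diagrams that are not anchored. That problem, which the Claim appeared to settle, should be regarded as open.

## Appendix A. Proof of Theorem 2

We give the main argument first and its two lemmas afterwards. Two ideas are borrowed. Parity equations along a forest come from (Shpitser and Pearl 2006). Taking the selected population of one model as the whole population of the other is the approach of (Bareinboim, Tian, and Pearl 2014) and CTB.

A *sign* is a random variable with values $\pm1$. A *sign model* on $\mathbf F\subseteq\mathbf V\cup\{S\}$ is a model compatible with $\mathcal G_{\mathbf F}$ in which each vertex $V$ outputs a sign $\sigma_V$. It involves no selection: if $S\in\mathbf F$, then $\sigma_S$ is an ordinary sign. We use the following notation.

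- $\sigma_{\mathbf C}=\prod_{V\in\mathbf C}\sigma_V$.
- Densities are relative to the uniform distribution on sign vectors.
- $\mu_{\mathbf E}$ is the mean of $\sigma_{\mathbf E}$ under the intervention that sets all signs in $\mathbf F\cap\mathbf X$ to $+1$.

*Proof of Theorem 2.* In each case we give two sign models with positive densities $p_1,p_2$ and different values of $\mu_{\mathbf E}$, and apply Lemma 1.

Suppose (a) holds. Take $W\in\mathbf D\cap An(S)$ and $\mathbf F=\mathbf E=\{W\}$. Let $p_1=1$ and $p_2=1+\sigma_W/2$. The means are $0$ and $1/2$, and Lemma 1(ii) applies.

Now suppose (b) holds and (a) does not, so that $W\notin\mathbf E$. We use the models $N(\alpha,\beta,\gamma)$ and the number $\varepsilon\in(0,1/2]$ of Lemma 2.

*Case $W\in\mathbf F$.* Take $N(0,0,\varepsilon)$ and $N(1/2,\varepsilon/2,3\varepsilon/4)$. Then $p_1=1+\varepsilon\sigma_W\sigma_{\mathbf E}$, and since $\sigma_W^2=1$,

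$$p_2=\Big(1+\frac{\sigma_W}{2}\Big)\Big(1+\frac{\varepsilon\sigma_{\mathbf E}}{2}\Big)+\frac{3\varepsilon}{4}\sigma_W\sigma_{\mathbf E}=\Big(1+\frac{\sigma_W}{2}\Big)p_1.$$

The means are $0$ and $\varepsilon/2$, and Lemma 1(ii) applies.

*Case $W\notin\mathbf F$.* Every vertex of $\mathbf F$ has a directed path to $\mathbf E$ inside $\mathbf F$, so $S\notin\mathbf F$. Also $\mathbf F$ meets $\mathbf X$, for otherwise it would be a c-connected subset of $\mathbf D$ larger than $\mathbf E$. Take $N(0,0,\varepsilon)$ and $N(0,\varepsilon,0)$. Both have density $1+\varepsilon\sigma_{\mathbf E}$. The means are $0$ and $\varepsilon$, and Lemma 1(i) applies. $\square$

**Lemma 1** (Extension to the Whole Diagram). *Let $\mathbf E\subseteq\mathbf F\cap\mathbf D$. Let $N_1,N_2$ be sign models on $\mathbf F$ with positive densities $p_1,p_2$ and different values of $\mu_{\mathbf E}$. Then $P_{\mathbf x}(\mathbf y)$ is not recoverable if either*

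*(i) $S\notin\mathbf F$ and $p_2=p_1$, or*

*(ii) $p_2=(1+\sigma_W/2)\,p_1$ for some $W\in\mathbf F\cap An(S)$.*

*Proof.* We extend $N_k$ to a model $M_k$ on $\mathcal G$ by letting vertices compute further signs. The value of a vertex in $\mathbf V$ is the tuple of signs it computes, or a fair coin if there are none. Signs computed at $S$ stay internal to $f_S$. Each new noise variable is independent of all others and private to one vertex.

*Selection.* In case (i), let $S$ be a fair coin in both models.

In case (ii), take a directed path $W=W_0\to\dots\to W_m=S$, where $m\ge0$. Put $\rho_{-1}=\sigma_W$. In $M_1$, let $W_j$ compute $\rho_j=\xi_j\rho_{j-1}$, where $\xi_j$ is a noise sign of mean $2^{-1/(m+1)}$. Let $S=1$ exactly when $\rho_m=+1$. Then

$$P^1(S{=}1\mid\sigma)=\tfrac12(1+\sigma_W/2),$$

so the vector $\sigma=(\sigma_V)_{V\in\mathbf F}$ has density $p_2$ given $S=1$. The chain $\rho_0,\dots,\rho_m$ depends on $\sigma$ only through $\rho_{-1}$, and a Markov chain conditioned on its last term is still Markov. Hence

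$$P^1(\sigma,\rho_0,\dots,\rho_{m-1}\mid S{=}1)=2^{-|\mathbf F|}p_2(\sigma)\prod_{j=0}^{m-1}P^1(\rho_j\mid\rho_{j-1},S{=}1)>0.$$

In $M_2$, let $W_j$ draw $\rho_j$ from $P^1(\rho_j\mid\rho_{j-1},S{=}1)$ for $j<m$, and let $S$ be a fair coin.

In either case, the observed signs defined so far have the same positive law in both models given $S=1$.

*Outcome.* Let each vertex of $\mathbf D\setminus\mathbf Y$ choose one child in $\mathbf D$, which is possible by the definition of $\mathbf D$. In both models, let each $V\in\mathbf D$ compute

$$\tau_V=\eta_V\,\sigma_{\mathbf E\cap\{V\}}\prod_{V'\text{ chose }V}\tau_{V'},$$

where $\eta_V$ is a noise sign of mean $1/2$. Given $S$ and the earlier signs, $\tau$ has a positive law that is the same in both models. So $M_1$ and $M_2$ have the same positive $P(\mathbf v\mid S{=}1)$.

Since $\mathbf D\cap\mathbf X=\emptyset$, these equations remain valid under intervention on $\mathbf X$. Multiply them together. Each $\tau_V$ with $V\notin\mathbf Y$ cancels, leaving

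$$\prod_{V\in\mathbf Y}\tau_V=\sigma_{\mathbf E}\prod_{V\in\mathbf D}\eta_V.$$

When $\mathbf x$ sets every sign of $\mathbf X$ to $+1$, this function of $\mathbf Y$ has mean $2^{-|\mathbf D|}\mu_{\mathbf E}$. The two models therefore disagree on $P_{\mathbf x}(\mathbf y)$. $\square$

**Lemma 2** (Parity Models). *Let $\mathbf E,\mathbf F,W$ be as in Thm. 2(b), with $W\notin\mathbf E$. Put $\mathbf R=\mathbf F\cap(\mathbf E\cup\{W\})$ and $\varepsilon=2^{-|\mathbf R|}$. Let $\beta,\gamma\in[0,\varepsilon]$ and $\alpha\in[0,1/2]$, with $\alpha=0$ if $W\notin\mathbf F$. There is a sign model $N(\alpha,\beta,\gamma)$ on $\mathbf F$ with density*

$$(1+\alpha\sigma_W)(1+\beta\sigma_{\mathbf E})+\gamma\sigma_{\mathbf R}.\tag{3}$$

*If $\mathbf F$ contains $W$ or meets $\mathbf X$, this model has $\mu_{\mathbf E}=\beta$.*

*Proof.* If $W\notin\mathbf F$, omit everything below that involves $W$.

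*Noise.* Let $\mathbf C$ be c-connected and $t\in[0,1]$. Put independent fair signs on the bidirected edges of $\mathcal G_{\mathbf C}$, and let $n_V$ be the product of those at $V$. Multiply one of the $n_V$ by a private sign of mean $t$.

The product of all the $n_V$ has mean $t$, since each edge sign occurs twice. The product over a nonempty proper subset has mean $0$, since some edge leaves that subset. These moments determine the law. Thus the family $(n_V)$ has density $1+t\prod_{V\in\mathbf C} n_V$, and every proper subfamily is uniform.

Take independent families $n^{\mathbf F},n^{\mathbf E},n^{W}$ of this kind on $\mathbf F,\mathbf E,\{W\}$, with $t=2^{|\mathbf R|}\gamma$, $2^{|\mathbf E|}\beta$, and $2\alpha$, respectively.

*Equations.* Let each vertex of $\mathbf F\setminus\mathbf R$ choose one child in $\mathbf F$. These vertices follow the rule

$$\sigma_V=n^{\mathbf F}_V\prod_{V'\text{ chose }V}\sigma_{V'}.\tag{4}$$

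Each $V\in\mathbf R$ tosses a private fair coin. On heads it also follows (4). On tails it outputs $n^{\mathbf E}_V$ if $V\in\mathbf E$, and $n^W$ if $V=W$.

*Density.* Fix the coins. Each vertex reads one noise sign and multiplies it by signs of some of its parents. By acyclicity, the map from the signs read to $\sigma$ is a bijection. The density of $\sigma$ is therefore a product with one factor for each family that is read in full:

| Family | Read in full when | Probability | Factor |
|---|---|---|---|
| $n^{\mathbf F}$ | all of $\mathbf R$ toss heads | $2^{-\lvert\mathbf R\rvert}$ | $1+2^{\lvert\mathbf R\rvert}\gamma\,\sigma_{\mathbf R}$ |
| $n^{\mathbf E}$ | all of $\mathbf E$ toss tails | $2^{-\lvert\mathbf E\rvert}$ | $1+2^{\lvert\mathbf E\rvert}\beta\,\sigma_{\mathbf E}$ |
| $n^{W}$ | $W$ tosses tails | $1/2$ | $1+2\alpha\,\sigma_W$ |

The first row uses $\prod_{V\in\mathbf F}n^{\mathbf F}_V=\sigma_{\mathbf R}$, which follows by multiplying (4) over $\mathbf F$. The first event excludes the other two, and those two are independent. Averaging over the coins gives (3).

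*Intervention.* Suppose $\mathbf F$ meets $\mathbf X$. The intervened vertices lie outside $\mathbf E$ and read no noise, so $n^{\mathbf F}$ is never read in full. The same computation gives the remaining signs the density $1+\beta\sigma_{\mathbf E}$, multiplied by $1+\alpha\sigma_W$ if $W\in\mathbf F\setminus\mathbf X$. Hence $\mu_{\mathbf E}=\beta$.

If $\mathbf F$ contains $W$ and misses $\mathbf X$, then $\mu_{\mathbf E}$ is the coefficient of $\sigma_{\mathbf E}$ in (3). This is again $\beta$, since $\mathbf R\neq\mathbf E$. $\square$

## Appendix B. Proof of Theorem 3 and Corollary 1

*Proof of Theorem 3.* (if) This is the soundness of RC.

(only if) Suppose RC fails on $\mathbf E$. By Thm. 2(a), we may assume $\mathbf D\cap An(S)=\emptyset$. We verify condition (b) of Thm. 2.

If IDENTIFY fails, it stops at a c-connected set $\mathbf F\supsetneq\mathbf E$ with $\mathbf F=An(\mathbf E)_{\mathcal G_{\mathbf F}}$. Then (b) holds with $W=S$.

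Otherwise RC fails at line 3, with some set $\mathbf H$. Let $\mathbf K$ be as in Def. 2, let $W$ be its vertex with no child in $\mathbf K$, and put

$$\mathbf N=\mathbf H\setminus An(S),\qquad \mathbf F=\mathbf N\cup\mathbf K.$$

Then $\mathbf E\subseteq\mathbf N\subsetneq\mathbf F$. Two properties remain to be checked.

- *$\mathbf F$ is c-connected.* By line 3, each vertex of $\mathbf N$ has a bidirected path in $\mathcal G_{\mathbf H}$ to $An(S)$. The first vertex of $An(S)$ on this path is exposed, so it lies in the c-connected set $\mathbf K$.
- *Every vertex of $\mathbf F\setminus(\mathbf E\cup\{W\})$ has a child in $\mathbf F$.* For vertices of $\mathbf K$, this is Def. 2(ii). By line 1, a vertex of $\mathbf N\setminus\mathbf E$ has a child in $\mathbf H$. That child lies in $\mathbf N$, since otherwise its parent would be an ancestor of $S$.

So (b) holds, and the effect is not recoverable. $\square$

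*Proof of Corollary 1.* The added edges are bidirected and lie inside $An(S)$, which every $\mathbf H$ contains. They change neither $\mathcal G_{\mathbf D}$, nor any ancestor relation, nor the c-components of $\mathcal G_{\mathbf H}$ that avoid $An(S)$, nor the subgraphs those components induce. RC therefore takes the same steps in $\mathcal G$ and in $\mathcal G^+$. The diagram $\mathcal G^+$ is anchored, with $\mathbf K=An(S)$, so Thm. 3 applies. $\square$
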